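# ONE BOX OUT OF ORDER IN THE PROBLEM OF OPENING M OF N BOXES

Claude

*Autonomous unpublished manuscript*

Ikuta [2] showed that Pandora's Rule remains optimal when only M of N boxes may be opened, provided that reservation prices and discounted stochastic dominance rank the boxes in the same order. This paper shows that the result cannot be extended by even one box unless P = PSPACE. If all the boxes are ranked by dominance and a single reservation price is out of place, exact optimization becomes PSPACE-complete. This holds with costs and no discounting, and also with discounting and no costs. An explicit optimal rule is given when the exceptional box has a low enough reservation price, or when there are neither costs nor discounting.

## INTRODUCTION

In Weitzman's search problem [1], N closed boxes contain independent rewards. The searcher knows three things about box $i$:

1. the distribution function $F_i$ of its reward, which has a finite mean;
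2. the cost $c_i\ge0$ of opening it;
3. the factor $\beta_i\in(0,1]$ by which the time spent opening it discounts all later payments.

She starts with a reward $y_0$ and opens boxes one at a time. When she stops, she takes the best reward seen. She wishes to maximize the expected present value of that reward, net of costs.

Weitzman proved that it is optimal to open boxes in decreasing order of reservation price, and he observed that this fails if at most $M<N$ boxes may be opened. Ikuta [2] restored the rule under two chains of inequalities, one on the reservation prices and one on the functions $\beta_iF_i$.

It is natural to expect that a single box which does not fit these chains would call for only a small correction to the rule. Four of Ikuta's inequalities, those at the ends of the two chains, release a single box when deleted. We settle all four cases. In two of them there is still an explicit optimal rule. In the other two, deciding whether a given value can be attained is PSPACE-complete, and even choosing the first box is PSPACE-hard.

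Later work on limited openings has mainly concerned approximation without discounting. Singla [3] obtained a constant factor. Qin, Zhang, Zhang and Zhu [4] obtain the factor 1/2 under general deadlines, and show that fixing the opening order can lose a constant fraction of the optimum under a common deadline. For free boxes there are approximation schemes [5, 6]. NP-hardness is known for other changes to the model, including order constraints [7], selection without inspection [8] and opening in batches [9]. We know of no published hardness result for the present problem with ordered boxes.

The next section gives the functional equation, and the one after it recalls Ikuta's condition. The fourth section proves the lower bound. The last section solves the tractable cases and collects the results on the four inequalities.

## FUNCTIONAL EQUATION

Let $S=\{1,\dots,N\}$, $N>M\ge2$, and $G_i=\beta_iF_i$. For a function $f$, put

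$$T_if(y)=-c_i+\int f(\max\{y,w\})\,dG_i(w).\tag{1}$$

Let $v_m(L,y)$ be the optimal value when the boxes in $L$ are closed, $m$ openings remain, and the best reward is $y$. Then $v_0(L,y)=v_m(\emptyset,y)=y$ and

$$v_m(L,y)=\max\Big\{y,\ \max_{i\in L}T_i\big[v_{m-1}(L-\{i\},\cdot)\big](y)\Big\}.\tag{2}$$

The one-step gain and the *reservation price* of box $i$ are

$$K_i(y)=\int\max\{y,w\}\,dG_i(w)-y-c_i,\qquad h_i=\sup\{y\mid K_i(y)>0\}.\tag{3}$$

The function $K_i$ is convex, with right derivative $G_i-1\le0$. The value $h_i=\infty$ is possible only if $c_i=0$ and $\beta_i=1$, in which case $K_i(y)\to0$ as $y\to\infty$. Writing $K_i^+=\max\{0,K_i\}$ and $I$ for an indicator, we therefore have

$$K_i^+(y)=\int_y^\infty(1-G_i(w))\,I(w<h_i)\,dw.\tag{4}$$

Inequalities between functions are meant pointwise.

## PANDORA'S RULE AND IKUTA'S CONDITION

With a limit on openings, **Pandora's Rule** reads as follows.

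Selection Rule: *Open next a closed box of greatest reservation price.*

Stopping Rule: *Stop when no closed box has a reservation price above the best reward, or when no opening remains.*

Proposition 2 of [2] states that this rule is optimal if

$$h_1\ge h_2\ge\cdots\ge h_N,\tag{5}$$

$$G_1\le G_2\le\cdots\le G_N.\tag{6}$$

The condition is called necessary in [2], but what is proved there is sufficiency. The proof begins with the consequence

$$K_1^+\ge K_2^+\ge\cdots\ge K_N^+,\tag{7}$$

which can be read from (4) and which settles the last opening. It then proceeds by induction on the number of openings, comparing the derivatives in $y$ of the values of the possible first moves.

The example below rests on the following observation. Take boxes with almost the same reservation price, the stochastically better ones being more expensive. The better ones are preferred when the value of continuing after a failure is below that price, and the worse ones when it is above. Among these boxes alone, the second case does not occur while search continues. One more box, held in reserve, can make it occur. At the crossing point all the ordered boxes are nearly tied, so small changes in their distributions determine which of them are optimal.

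## PROBLEM WITH ONE RESERVATION PRICE OUT OF ORDER

In statements about complexity, distributions have finite support, and all data, including the $\beta_i$, are rational numbers written in binary.

**THEOREM 1.** Consider instances with nonnegative rewards in which (6) holds,
$$h_N>h_1\ge h_2\ge\cdots\ge h_{N-1},$$
and box $N$ has $c_N=0$, $\beta_N=1$ and only two possible rewards. For these instances:

(a) Deciding whether $v_M(S,y_0)$ is at least a given rational number is PSPACE-complete.

(b) Finding an optimal first decision is PSPACE-hard.

(c) Both statements remain true if every $\beta_i=1$. They also remain true if, instead, every $c_i=0$.

*Proof:* Equation (2) can be evaluated depth first, to depth $M$, with numbers of polynomial length. So the problem in (a) lies in PSPACE.

For hardness we use the fact that deciding the truth of a prenex quantified Boolean formula with conjunctive normal form matrix is PSPACE-complete [10]. Letting chance act as the opponent goes back to Papadimitriou [11]. Recording a truth assignment in a set of unused resources is a device also used for online matching in [12].

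We first construct an instance with all $\beta_i=1$ and with rewards in $(-1,1]$.

**Step 1: a game.** Let the formula quantify $\xi_1,\dots,\xi_k$ in this order and have nonempty clauses. By adding dummy variables, we may assume that $\xi_1$ is existential and that $\xi_k$ occurs in no clause. Number the $r=2k$ literals $1,\dots,r$.

Form *positions* $s=1,\dots,n$, each carrying a set $A_s$ of literals. The positions of the variables come first, in order, and those of the clauses follow.

- An existential variable $\xi$ has one position, with set $\{\xi,\neg\xi\}$.
- A universal variable $\xi$ has two positions, with sets $\{\xi\}$ and $\{\neg\xi\}$.
- A clause has one position, with the set of its literals.

For a literal $i$ of $\xi_j$, let $B_i$ be the set of positions of $\xi_{j+1}$ if $j<k$, and the set of clause positions if $j=k$.

Play starts at position 1. At position $s$ the player removes a literal $i\in A_s$ not previously removed, and she loses if there is none. The opponent then moves to some $s'\in B_i$ with $s'>s$, and he loses if there is none.

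Regard a literal removed at a variable position as false. The two sides then assign the variables in order, after which the opponent chooses a clause. The player can move there exactly when the clause has a true literal, and the opponent has no reply to such a move. Hence the player wins exactly when the formula is true. Her winning first moves correspond to the values of $\xi_1$ that make the remaining formula true.

**Step 2: reward levels and a target value.** Put

$$M=n+4,\quad \varepsilon=\frac{4^{-M}}{r+3},\quad b=\frac\varepsilon2-\varepsilon^2,\quad \pi_i=(r+2-i)\varepsilon,\quad q_i=\frac12-\pi_i\tag{8}$$

for $0\le i\le r+1$. Then $\pi_0+\varepsilon^2\le4^{-M}$ and $1/3<q_0<\cdots<q_{r+1}<1/2$. Define two increasing bijections of the real line by

$$\Lambda(w)=q_0w-\varepsilon^2,\qquad \Phi(w)=b+\max\{q_0w,\ q_{r+1}w\}.\tag{9}$$

Powers of these maps denote iterates. For $1\le s\le n$, let $m_s=M+1-s$ and $d_s=\varepsilon(b/8)^{s+1}$. Define $y_s$ and $z_s$ by

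$$\Phi^{m_s-2}(\Lambda(y_s))=0,\qquad \Phi^{m_s-2}(\Lambda(z_s))=b/2.\tag{10}$$

These numbers satisfy

$$-1<y_1<z_1<y_2<\cdots<y_n<z_n\le-4\varepsilon.\tag{11}$$

The inner inequalities hold because $\Phi^{m_s-2}\circ\Lambda$ takes the values $0,\ b/2,\ b$ at $y_s,\ z_s,\ y_{s+1}$. For the outer ones, note that $3(w-b)\le\Phi^{-1}(w)\le2(w-b)$ whenever $w\le b$. Thus $\Lambda(z_n)=\Phi^{-3}(b/2)\le-10b$, which gives $z_n\le2(-10b+\varepsilon^2)\le-4\varepsilon$. Likewise $y_1\ge-3b(3+\cdots+3^{M-2})>-3^Mb>-1$.

Let $Y=\{y_1,z_1,\dots,y_n,z_n\}$, and call the pairs $(m_s,y_s)$ *critical*. We define a target value $W_m$ on $Y\cup\{0,1\}$ for $0\le m\le M$. Put $W_0(y)=y$. For $m\ge1$, put $W_m(0)=\varepsilon$ and $W_m(1)=1$. For $y\in Y$, put $W_1(y)=\Lambda(y)$ and, for $m\ge2$,

$$W_m(y)=\begin{cases}\Phi(W_{m-1}(y))+d_s&\text{if }(m,y)=(m_s,y_s)\text{ for some }s,\\ \Phi(W_{m-1}(y))&\text{otherwise.}\end{cases}\tag{12}$$

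By induction, $|W_m|\le1$. By (10), $W_{m_s-1}(y_s)=0$ and $W_{m_s-1}(z_s)=b/2$. For $y\in\{y_s,z_s\}$, the bound on $\Phi^{-1}$ and (11) give $W_j(y)\le-b$ when $j<m_s-1$. Also $W_j(y)\ge b$ when $j\ge m_s$, because $\Phi(w)\ge b$ for $w\ge0$. Hence, for $1\le m\le M$ and $y\in Y$,

$$|W_{m-1}(y)|\ge b/2\quad\text{unless }(m,y)\text{ is critical.}\tag{13}$$

**Step 3: the boxes.** The ordered boxes have types $i=0,\dots,r+1$, and they are numbered in order of type. There is one box of each *literal* type $1,\dots,r$. There are $M$ boxes of each of the *plain* types $0$ and $r+1$. For the rest of this proof, the subscript $i$ denotes a type.

A box of type $i$ costs $\pi_i+\varepsilon^2$. Its reward is

- $1$ with probability $\pi_i$,
- $0$ with probability $1/2$,
- $u\in Y-\{y_1\}$ with probability $p_i(u)$,
- $y_1$ with the remaining probability.

The last box, $N=2M+r+1$, is free. It contains $1$ with probability $\varepsilon$ and $y_1$ otherwise. The initial reward is $y_0=y_1$.

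For plain types, let $p_i=0$. For a literal type $i$, define successively for $s=n,n-1,\dots,1$

$$\begin{gathered}R_{is}=\sum_{u\in Y,\ u>z_s}p_i(u)W_{m_s-1}(u),\\ p_i(z_s)=\frac{2(d_s-R_{is})}{b}\,I(i\in A_s),\qquad p_i(y_s)=d_s\,I(s\in B_i).\end{gathered}\tag{14}$$

Here $p_i(y_1)=0$, since $1\notin B_i$. We claim that the $p_i(u)$ are nonnegative and that

$$\sum_{u\in Y,\ u\ge y_s}p_i(u)\le4d_s/b.\tag{15}$$

Indeed, the sum over $u>z_s$ is empty for $s=n$, and by downward induction it is at most $4d_{s+1}/b=d_s/2$ for $s<n$. Thus $|R_{is}|\le d_s/2$ and $0\le p_i(z_s)\le3d_s/b$. The sum in (15) is then at most $d_s/2+3d_s/b+d_s\le4d_s/b$.

In particular, the total of $p_i$ is at most $4d_1/b=\varepsilon b/16$, so the distributions are well defined. For $y\in Y$, put

$$D_i(m,y)=\sum_{u\in Y,\ u>y}p_i(u)\big(W_{m-1}(u)-W_{m-1}(y)\big).\tag{16}$$

For a literal type, $D_i(m_s,y_s)=p_i(z_s)\,b/2+R_{is}$, and for a plain type $D_i=0$. So for all types

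$$|D_i(m,y)|\le\frac{\varepsilon b}8,\qquad D_i(m_s,y_s)\ \begin{cases}=d_s&\text{if }i\in A_s,\\ \le d_s/2&\text{otherwise.}\end{cases}\tag{17}$$

We now check the orderings. For $0\le w<1$, type $i$ exceeds $w$ with probability $\pi_i$. For $y_1\le w<0$, it does so with a probability in $[\frac12+\pi_i,\ \frac12+\pi_i+\varepsilon)$. Box $N$ exceeds every such $w$ with probability $\varepsilon=\pi_{r+1}$. Since consecutive $\pi_i$ differ by $\varepsilon$, condition (6) holds for all $N$ boxes.

On $[z_n,0]$ we have $K_i(y)=-\varepsilon^2-(\frac12+\pi_i)y$. Type $i$ therefore has reservation price $-\varepsilon^2/(\frac12+\pi_i)$, which decreases in $i$. Box $N$ has reservation price 1.

The instance is computed in polynomial time. Indeed, (10), (12) and (14) consist of polynomially many affine steps with coefficients of polynomial length, and each step lengthens a common denominator by polynomially many bits.

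**Step 4: the target is an upper bound.** Clearly $v_m(L,1)=1$. For $y\in Y$ we have $y\le\Lambda(y)<0$, and hence $y\le\Lambda^m(y)<0$ for all $m$. We first show that

$$v_m(L,0)=0,\qquad v_m(L,y)\le\Lambda^m(y)\quad(y\in Y),\qquad\text{if }N\notin L.\tag{18}$$

Use induction on $m$. When a box of type $i$ is opened, its cost and the outcome 1 together contribute $-\varepsilon^2$. Every other outcome has nonpositive value, which proves the first claim. At $y\in Y$ the best reward stays at $y$ with probability $F_i(y)\ge q_0$. The opening is therefore worth at most $-\varepsilon^2+q_0\Lambda^{m-1}(y)=\Lambda^m(y)$, and stopping is worth $y\le\Lambda^m(y)$. This proves (18).

Now let $N\in L$ and $1\le m\le M$. At $y=0$, opening box $N$ yields $\varepsilon$, and by induction any other opening yields at most $-\varepsilon^2+(1-\pi_i)\varepsilon$. So $v_m(L,0)=W_m(0)$.

At $y\in Y$, by (18), stopping and opening box $N$ each yield at most
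$$O_m(y)=\varepsilon+(1-\varepsilon)\Lambda^{m-1}(y).$$
We show that $\Delta_m=W_m(y)-O_m(y)$ is positive. By (11),
$$\Delta_1=(1-\varepsilon-q_0)|y|-\varepsilon-\varepsilon^2\ge\varepsilon/2.$$
For $m\ge2$ we have $W_m\ge b+q_0W_{m-1}$ and $O_m=q_0O_{m-1}+(1-q_0)\varepsilon-(1-\varepsilon)\varepsilon^2$. Subtraction gives
$$\Delta_m\ge q_0\Delta_{m-1}-\varepsilon(\pi_0+\varepsilon^2)\ge q_0\Delta_{m-1}-\varepsilon4^{-M}.$$
Since $1/3<q_0<1/2$, it follows that

$$\Delta_m\ge\frac\varepsilon2\big(3^{1-M}-4^{1-M}\big)>0.\tag{19}$$

It remains to compare the ordered boxes. For $y\in Y$,

$$T_iW_{m-1}(y)=-\varepsilon^2+\tfrac12W_{m-1}(0)+q_iW_{m-1}(y)+D_i(m,y).\tag{20}$$

Suppose $(m,y)$ is not critical. Then (20) equals $W_m(y)$ for type $0$ if $W_{m-1}(y)<0$, and for type $r+1$ if $W_{m-1}(y)>0$. By (13) and (17), every other type falls short by at least $\varepsilon b/2-\varepsilon b/8>0$.

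Suppose $(m,y)=(m_s,y_s)$. Then (20) equals $b+D_i(m_s,y_s)$, while $W_m(y)=b+d_s$. By (17), the types in $A_s$ attain $W_m(y)$ and all others fall short.

Induction in (2) now gives

$$v_m(L,y)\le W_m(y)\qquad(N\in L,\quad y\in Y\cup\{0,1\}).\tag{21}$$

**Step 5: when the target is attained.** Consider states $(m,L,y)$ in which $L$ contains box $N$ and at least $m$ boxes of each plain type. The initial state is of this kind, and opening any box other than $N$ preserves the property. Call such a state *tight* if equality holds in (21). States with $m=0$ or $y\in\{0,1\}$ are tight.

By Step 4, any other state is tight exactly when $L$ contains an ordered box for which

- (20) equals $W_m(y)$, and
- every outcome of positive probability leads to a tight state.

In a tight state with $m\ge1$ and $y\in Y$, opening such a box is the only kind of optimal decision.

At a noncritical pair, the box must be of the plain type identified in Step 4, and one is available. It leaves the best reward unchanged or raises it to 0 or 1, and it uses up no literal box. Repeating this observation gives three facts.

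1. Every state with $y=z_s$ is tight.
2. Every state with $y=y_s$ and $m<m_s$ is tight.
3. A state with $y=y_s$ and $m\ge m_s$ is tight exactly when the state at $(m_s,y_s)$ reached by these plain openings is tight. That state has the same closed literal boxes.

At $(m_s,y_s)$, the box must be a closed literal box $i\in A_s$. By facts 1 and 2, its only outcomes that can fail to be tight are the rewards $y_{s'}$ with $s'\in B_i$ and $s'>s$. Each has positive probability $d_{s'}$, and fact 3 applies to each because $m_s-1\ge m_{s'}$.

This is the recursion that defines the winning positions in Step 1. By downward induction on $s$, a state at $(m_s,y_s)$ is tight exactly when the player wins from position $s$ with the literals of the closed boxes still available. Since $m_1=M$, we conclude that
$$v_M(S,y_1)\ge b+d_1\quad\text{if and only if the formula is true.}$$
When it is true, the optimal first decisions are exactly the winning first moves.

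**Step 6: conclusion.** Add 1 to every reward, including the initial one. Since there is no discounting, this adds 1 to all values and reservation prices. The rewards now lie in $(0,2]$, and (a) is proved with every $\beta_i=1$.

For (b), take any closed quantified formula $Q$ and form
$$\exists\xi_1\,[(\xi_1\wedge Q)\vee(\neg\xi_1\wedge\neg Q)].$$
Bring it into the form of Step 1, keeping $\xi_1$ outermost, by renaming variables and adding innermost existential variables for the gates. This formula is true, and exactly one value of $\xi_1$ witnesses it. The optimal first decision therefore reveals whether $Q$ is true.

For the second half of (c), replace each cost $c_i$ by zero and take
$$\beta_i=1-c_i/2,\qquad G_i(w)=F_i(w)-(c_i/2)\,I(w\ge2).$$
Box $N$ is unchanged. Since $c_i/2\le\pi_i$, the function $G_i/\beta_i$ is a distribution function. If $f(2)=2$ and $y\le2$, this replacement leaves $T_if(y)$ unchanged. It therefore preserves the reservation prices, and also the values and optimal decisions at all $y\le2$. Condition (6) is unchanged below 2, and it holds from 2 onward because the original costs are nonincreasing along the list of boxes. □

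The theorem concerns exact optimization. The differences in value are exponentially small, and no hardness of approximation is claimed.

## CASES IN WHICH ONE MORE BOX IS HARMLESS

We now allow general distributions with finite means. Let $\kappa_i$ have distribution function $G_i(w)$ for $w<h_i$ and 1 for $w\ge h_i$. Without discounting this is the capped reward of Kleinberg, Waggoner and Weyl [13], which Singla [3] used to bound constrained search problems. With discounting it corresponds to a factor in Whittle's product formula [14]. Put

$$P_if(y)=E f(\max\{y,\kappa_i\}),\qquad e(y)=y,\qquad \varphi_i=P_ie.\tag{22}$$

By (4), $\varphi_i(y)=y+K_i^+(y)$. The operators $P_i$ are monotone, and they commute with one another.

Let $\mathcal C$ be the class of convex nondecreasing functions $f$ on the real line with $f(y)-y\to0$ as $y\to\infty$. Its members satisfy $f\ge e$. It contains $e$, and it is closed under maxima and under each $P_i$.

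**LEMMA 1.** Let $f\in\mathcal C$ and fix $y$. Let $\zeta$ have distribution function 0 below $y$ and the right derivative $f'$ from $y$ onward. Then

$$T_if(y)=f(y)+EK_i(\zeta),\qquad P_if(y)=f(y)+EK_i^+(\zeta).\tag{23}$$

Consequently:

(a) $\max\{e,T_if\}\le P_if$.

(b) If $K_i^+\ge K_j^+$, then $P_if\ge P_jf$.

(c) If $f(u)=u$ for all $u\ge h_i$, then $P_if(y)=T_if(y)$ for $y<h_i$, and $P_if(y)=y$ for $y\ge h_i$.

*Proof:* The derivative $f'$ is nonnegative, nondecreasing and tends to 1, so $\zeta$ is well defined. For $u\ge y$ we have $f(u)-u=\int_u^\infty(1-f')$, that is, $f(u)=E\max\{u,\zeta\}$. Hence $E\zeta=f(y)$ and $f(\max\{y,w\})=E\max\{w,\zeta\}$. Integrating in $w$ against $G_i$ and against the law of $\kappa_i$ gives (23), from which (a) and (b) follow.

In (c), if $y<h_i$ then $\zeta\le h_i$, so $K_i(\zeta)\ge0$. If $y\ge h_i$, then $\zeta=y$ and $K_i^+(y)=0$. □

The next inequality is what permits an extra box. It compares the two orders of a pair of boxes when the second opening may be replaced by an arbitrary alternative $g$.

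**LEMMA 2.** If $K_i^+\ge K_j^+$ and $g\in\mathcal C$, then

$$P_i\max\{\varphi_j,g\}\ \ge\ P_j\max\{\varphi_i,g\}.\tag{24}$$

*Proof:* Put $f=\max\{\varphi_i,g\}$ and $\delta=K_i^+-K_j^+\ge0$, and let $C$ be the open set on which $\varphi_i>g$. Then
$$\max\{\varphi_j(u),g(u)\}\ge f(u)-\delta(u)I(u\in C).$$
Fix $y$, take $\zeta$ as in Lemma 1, and let $\eta=\max\{y,\kappa_i\}$. The distribution function of $\eta$ is 0 below $y$ and $\varphi_i'$ from $y$ onward. Since $f=\varphi_i$ on the open set $C$, the laws of $\eta$ and $\zeta$ agree on $C$. Therefore
$$P_i\max\{\varphi_j,g\}(y)\ge P_if(y)-E[\delta(\eta)I(\eta\in C)]\ge P_if(y)-E\delta(\zeta).$$
The right side is $P_jf(y)$ by (23). □

By a *myopic last step* we mean opening whichever of boxes $M$ and $N$ has the larger one-step gain at the current best reward, or stopping if neither gain is positive.

**THEOREM 2.** Suppose $K_1^+\ge\cdots\ge K_{N-1}^+$, and let box $N$ be arbitrary. Then

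$$v_M(S,\cdot)\le P_1\cdots P_{M-1}\max\{\varphi_M,\varphi_N\}.\tag{25}$$

Equality holds in each of the following cases, and the stated rule is optimal.

(a) If $h_N\le h_{M-1}$, open boxes $1,\dots,M-1$ in order, stopping before box $k$ if the best reward is at least $h_k$. If all of them are opened, take a myopic last step.

(b) If $K_N^+\ge K_M^+$, apply Pandora's Rule to the boxes $1,\dots,M-1,N$.

(c) If $c_i=0$ and $\beta_i=1$ for all $i<M$, open boxes $1,\dots,M-1$ and then take a myopic last step.

*Proof:* Let $L\subseteq\{1,\dots,N-1\}$ have at least $m\ge1$ elements, and relabel them $1,2,\dots$ in order. We show by induction on $m$ that

$$\begin{aligned}v_m(L,\cdot)&\le P_1\cdots P_me,\\ v_m(L\cup\{N\},\cdot)&\le P_1\cdots P_{m-1}\max\{\varphi_m,\varphi_N\}.\end{aligned}\tag{26}$$

Both are clear for $m=1$. Let $m\ge2$. By (2) and Lemma 1(a), it suffices to check, for each possible first box $i$, that $P_i$ applied to the bound for the remaining boxes does not exceed the claimed bound.

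For the first line, a box $i\le m$ gives exactly $P_1\cdots P_me$ by commutation. A box $i>m$ gives $P_iP_1\cdots P_{m-1}e$, which is no larger by Lemma 1(b).

For the second line, a box $i<m$ gives exactly the claimed bound. Box $N$ gives $P_1\cdots P_{m-1}\varphi_N$, by the first line. A box $i\in L$ with $i\ge m$ gives
$$P_1\cdots P_{m-2}\,P_i\max\{\varphi_{m-1},\varphi_N\}\le P_1\cdots P_{m-2}\,P_{m-1}\max\{\varphi_i,\varphi_N\}$$
by Lemma 2, and $\varphi_i\le\varphi_m$. This proves (26), and hence (25).

For (a), note that the hypothesis of the theorem implies $h_1\ge\cdots\ge h_{N-1}$. The myopic last step has value $f_M=\max\{\varphi_M,\varphi_N\}$, and $f_M(u)=u$ for $u\ge h_{M-1}$. Apply Lemma 1(c) for $k=M-1,\dots,1$. It shows that $f_k=P_kf_{k+1}$ is the value of the rule from box $k$ onward, and that $f_k(u)=u$ for $u\ge h_k$. Thus the rule attains (25).

For (b), the bound is $P_1\cdots P_{M-1}P_Ne$. Arrange these commuting operators in decreasing order of reservation price and apply Lemma 1(c) in the same way.

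For (c), we have $K_i\ge0$ for $i<M$, so $T_i=P_i$ on $\mathcal C$ by (23). □

In particular, part (a) shows that (7) alone suffices for Ikuta's conclusion. We can now state how far his hypotheses can be relaxed at their ends.

**COROLLARY 3.** Delete one of the following inequalities from (5) and (6), and keep all the others. The resulting problem is as shown.

| Inequality deleted | Resulting problem |
|---|---|
| $h_1\ge h_2$ | solved by Theorem 2(a) or (b) |
| $G_{N-1}\le G_N$ | solved by Theorem 2(a) |
| $h_{N-1}\ge h_N$ | PSPACE-complete |
| $G_1\le G_2$ | PSPACE-complete |

The last two entries refer to the decision problem of Theorem 1(a). They hold with costs alone and with discounting alone. With neither, all four problems are solved by Theorem 2(c).

*Proof:* In each case $N-1$ boxes satisfy both chains. By (4), Theorem 2 applies once they are numbered $1,\dots,N-1$ and the remaining box is numbered $N$. This proves the final sentence.

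In the first row, the renumbering gives $G_N\le G_M$. If $h_N\ge h_M$, then $K_N^+\ge K_M^+$ by (4), and (b) applies. Otherwise $h_N<h_M\le h_{M-1}$, and (a) applies. In the second row $h_N\le h_{M-1}$ is assumed.

The third row is Theorem 1. For the fourth, move box $N$ of Theorem 1 to the front of the list. Then (5) holds in full, and (6) fails only in its first inequality. □

The ordered boxes in the hard instances differ in cost or in discount factor. We leave open the case of one arbitrary box added to stochastically ordered boxes with a common positive cost and a common discount factor.

## REFERENCES

[1] Weitzman, M.L.: "Optimal Search for the Best Alternative," *Econometrica,* 47 (1979), 641–654.

[2] Ikuta, S.: "Alternative Proof of Pandora's Rule in Optimal Search for the Best Alternative," discussion paper No. 404, June 1989.

[3] Singla, S.: "The Price of Information in Combinatorial Optimization," *Proc. SODA* (2018).

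[4] Qin, S., C. Zhang, Y. Zhang and Z. Zhu: "A 1/2-Approximation for Pandora's Problem with Deadlines," arXiv:2610.13775 (2026).

[5] Fu, H., J. Li and P. Xu: "A PTAS for a Class of Stochastic Dynamic Programs," *Proc. ICALP* (2018).

[6] Segev, D. and S. Singla: "Efficient Approximation Schemes for Stochastic Probing and Prophet Problems," *Proc. EC* (2021).

[7] Boodaghians, S., F. Fusco, P. Lazos and S. Leonardi: "Pandora's Box Problem with Order Constraints," *Proc. EC* (2020), arXiv:2002.06968.

[8] Fu, H., J. Li and D. Liu: "Pandora Box Problem with Nonobligatory Inspection: Hardness and Approximation Scheme," *Proc. STOC* (2023), arXiv:2207.09545.

[9] Dughmi, S., Y.H. Kalayci, V. Livanos and A. Prasad: "Batched Pandora's Box," arXiv:2609.04059 (2026).

[10] Stockmeyer, L.J. and A.R. Meyer: "Word Problems Requiring Exponential Time," *Proc. STOC* (1973), 1–9.

[11] Papadimitriou, C.H.: "Games Against Nature," *J. Comput. System Sci.,* 31 (1985), 288–301.

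[12] Papadimitriou, C., T. Pollner, A. Saberi and D. Wajc: "Online Stochastic Max-Weight Bipartite Matching: Beyond Prophet Inequalities," *Proc. EC* (2021).

[13] Kleinberg, R., B. Waggoner and E.G. Weyl: "Descending Price Optimally Coordinates Search," *Proc. EC* (2016).

[14] Whittle, P.: "Multi-Armed Bandits and the Gittins Index," *J. Roy. Statist. Soc. B,* 42 (1980), 143–149.
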